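# The regulator of a reflected fractional Ornstein–Uhlenbeck process is an exact Hausdorff measure of its zero set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact Hausdorff measure of the zero set of a reflected Ornstein–Uhlenbeck process driven by fractional Brownian motion, for every Hurst index $H\in(0,1)$. With the gauge $r^H(2\log\log(1/r))^{1/2}$, this measure equals the regulator up to an explicit constant, whose form changes at $H=1/2$. The underlying theorem expresses the running maximum of fractional Brownian motion as a Hausdorff measure of its record set. It holds, outside a single null set, for all scalar paths controlled by the noise with a nonvanishing coefficient. The formula extends to adapted, controlled solutions of obliquely reflected equations in $C^2$ domains of any dimension, provided that the noise does not degenerate in the normal direction. For a positive mean-reversion parameter and known $H$, we obtain a strongly consistent estimator that uses only the zero set.

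## 1. Introduction

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\in\mathbb R},\mathbb P)$ be a filtered probability space satisfying the usual conditions. Let $B$ be a two-sided fractional Brownian motion (fBm) on it, with Hurst index $H\in(0,1)$, $B_0=0$ and $\mathbb E(B_t-B_s)^2=|t-s|^{2H}$. The reflected fractional Ornstein–Uhlenbeck (OU) process solves

$$
dX_t=-\theta X_t\,dt+\sigma\,dB_t+dL_t,\qquad X_t\ge0,\qquad X_0=x, \tag{1.1}
$$

where $\theta,\sigma>0$. The regulator $L$ is continuous and nondecreasing, starts at $0$, and increases only on the zero set $Z=\{t\ge0:X_t=0\}$. In a queue with reneging and long-range dependent input, $X$ is the content, $L$ is the unused capacity and $Z$ is the set of idle times.

The estimation of $\theta$ for $H=1/2$ is studied by Bo et al. (2011) using maximum likelihood, by Hu et al. (2015) using the ergodic theorem, and by Han and Zhang (2022) using least squares. The contrast functions of Han and Zhang subtract the increments of $L$ from those of $X$, so their discrete estimator takes $L$ as an input. For $H\ne1/2$, the likelihood calculus of Lee and Song (2016) involves a fractional transform of $L$. This raises the question of how to read $L$ from the observed path.

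For $H=1/2$ the answer is classical. The regulator is a local time, and Taylor and Wendel (1966) proved that Brownian local time is a constant multiple of a Hausdorff measure of the zero set. Perkins (1981) identified the constant and treated all levels simultaneously. The idle times therefore determine the regulator.

For $H\neq1/2$, the times at which the driftless reflected process vanishes are the record times of an fBm. They form a set of dimension $H$, whereas level sets have dimension $1-H$. The theory of Gaussian local times (Xiao, 1997) does not apply to this set, because being a record is a condition on the entire past. The dimension was obtained by Angel et al. (2018) and Benigni et al. (2018), using the persistence exponent of Molchan (1999). Sharp persistence asymptotics have recently been proved by Mönch (2026) for $H<1/2$ and by Hashorva and Novikov (2026b) for all $H$. These yield covering estimates, but not the exact gauge. To our knowledge, that gauge has not been found for any $H\ne1/2$.

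In this paper we find both the gauge and the constant. Let $\mathcal H^\varphi$ be the Hausdorff measure associated with

$$
\varphi(r)=r^H\sqrt{2\log\log(1/r)}\qquad(r\text{ small}),
$$

and put

$$
\kappa=\kappa_H=\begin{cases}\left(\dfrac{\Gamma(3/2-H)}{\Gamma(1/2+H)\,\Gamma(2-2H)}\right)^{1/2},&0<H<1/2,\\[2mm] 1,&1/2\le H<1.\end{cases}
$$

We prove that almost surely, for all $t\ge0$,

$$
\max_{[0,t]}B=\kappa\,\mathcal H^\varphi\Big(\big\{s\in[0,t]:B_s=\max_{[0,s]}B\big\}\Big),
\qquad
L_t=\sigma\kappa\,\mathcal H^\varphi(Z\cap[0,t]). \tag{1.2}
$$

Both identities follow from Theorem 5, which applies simultaneously to all paths controlled by $B$ with a nonvanishing coefficient. In particular, the formula for $L$ does not depend on the drift. Theorem 11 gives the corresponding formula for the boundary local time in a $C^2$ domain, for adapted controlled solutions whose noise is nondegenerate in the normal direction. Theorem 13 uses (1.2) to estimate $\theta$ from $Z$ alone when $H$ is known.

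The proof follows the usual plan of computing upper densities (Rogers and Taylor, 1961) and covering the exceptional points separately (Talagrand, 1995). The difficulty is to prove a sharp law of the iterated logarithm at a typical record time, without a Markov property or a description of the conditioned process. Our main tool is the Cameron–Martin shift, which was used to change persistence barriers by Aurzada and Dereich (2013). A pair of opposite shifts gives a self-improving persistence bound. A family of shifts at different scales, whose images barely overlap, gives the lower half of the law of the iterated logarithm.

Section 2 collects the Gaussian and measure-theoretic estimates. Section 3 proves the Hausdorff measure formulas, Section 4 treats the estimators, and Section 5 concludes.

## 2. Preliminaries

Set $\beta_0=\min(H,1-H)$ and fix $\beta\in(0,\beta_0)$. The positive constants $c,C$ may depend on fixed parameters, but not on the variables $T,x,y,n,N$ of the estimates.

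Let $V$ be an fBm on $[0,\infty)$. For $\xi$ in its Gaussian space, write $h_\xi(s)=\operatorname{Cov}(\xi,V_s)$. The Cameron–Martin formula states that, for a Borel set $F$ of paths,

$$
\mathbb P(V+h_\xi\in F)=\mathbb E\big[1_F(V)\,e^{\xi-\operatorname{Var}\xi/2}\big]. \tag{2.1}
$$

The process $U_v=e^{-Hv}V_{e^v}$ is stationary. Its covariance $\gamma(v)=\mathbb EU_0U_v$ is continuous, and the formula $2\operatorname{Cov}(V_u,V_s)=u^{2H}+s^{2H}-|u-s|^{2H}$ gives

$$
0<\gamma(v)\le2e^{-\beta_0|v|}. \tag{2.2}
$$

The same formula gives, for $K\geq1$, $u,v\in[0,K]$ and $s\ge1$,

$$
|\operatorname{Cov}(V_u-V_v,V_s)|\le C_K|u-v|^Hs^{H-\beta_0}. \tag{2.3}
$$

Here one uses the subadditivity of $r^{2H}$ if $H\le1/2$, and the mean value theorem otherwise.

The constant $\kappa^2$ is the minimal energy of a probability measure on $[1,\infty)$ for the covariance kernel. Such energy problems govern high Gaussian minima (Adler et al., 2014; Hashorva and Novikov, 2026a). For $H<1/2$, the measure below corresponds to the prediction kernel of Nuzman and Poor (2000), and the integral identity goes back to Pólya and Szegő (1931).

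**Lemma 1.** *There is a probability measure $\nu$ on $[1,\infty)$ with $\int u^H\nu(du)<\infty$ such that $\zeta=\int V_u\,\nu(du)$ satisfies*

$$
\operatorname{Var}\zeta=\kappa^2,\qquad h_\zeta\ge\kappa^2\ \text{ on }[1,\infty),\qquad 0\le h_\zeta(s)\le Cs^H\min(s,1/s)^{\beta_0}\quad(s>0).
$$

**Proof of Lemma 1.** For $H\ge1/2$ take $\nu=\delta_1$. The claims follow from (2.2) and $s^{2H}-(s-1)^{2H}\ge1$ for $s\ge1$.

For $H<1/2$, let $\nu$ be the image under $v\mapsto1/v$ of the beta density $c_*v^{H-1/2}(1-v)^{-H-1/2}$ on $(0,1)$, where $c_*^{-1}=\Gamma(\frac12+H)\Gamma(\frac12-H)$. A beta integral gives $\int u^{2H}\nu(du)=2\kappa^2$. For $s\ge1$,

$$
\int|u-s|^{2H}\nu(du)=s^{2H}\Phi(1/s),\qquad \Phi(z)=c_*\int_0^1|z-v|^{2H}\big(v(1-v)\big)^{-H-1/2}dv .
$$

For $0<z<1$, differentiate $\Phi$ and substitute $v/(1-v)=\tau z/(1-z)$. This shows that $\Phi'(z)$ is a multiple of

$$
\int_0^\infty\operatorname{sgn}(1-\tau)\,|1-\tau|^{2H-1}\tau^{-H-1/2}d\tau,
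$$

which vanishes by the substitution $\tau\mapsto1/\tau$. Hence $\Phi=\Phi(0)=1$ on $[0,1]$. It follows that $h_\zeta=\kappa^2$ on $[1,\infty)$ and $\operatorname{Var}\zeta=\int h_\zeta\,d\nu=\kappa^2$. For $s\le1$, apply (2.2) to $h_\zeta(s)=s^H\int u^H\gamma(\log s-\log u)\,\nu(du)$. $\square$

For a finite measure $\mu$ on $\mathbb R$ without atoms, define the upper density

$$
D_\mu(t)=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\frac{\mu(I)}{\varphi(|I|)}:\ I\ni t\text{ a compact interval},\ 0<|I|<\varepsilon\Big\}.
$$

We use the standard density theorem in the following form, in which $\mu$ also denotes the outer measure.

**Lemma 2.** *Let $\lambda>0$ and $S\subset\mathbb R$. If $D_\mu<\lambda$ on $S$, then $\mu(S)\le\lambda\mathcal H^\varphi(S)$. If $D_\mu>\lambda$ on $S$, then $\lambda\mathcal H^\varphi(S)\le\mu(O)$ for every open $O\supset S$.*

**Proof of Lemma 2.** In the first case, $S$ is the increasing union of the sets $S_n$ of its points $t$ such that $\mu(I)\le\lambda\varphi(|I|)$ whenever $t\in I$ and $|I|<1/n$. Covering $S_n$ by short intervals gives $\mu(S_n)\le\lambda\mathcal H^\varphi(S)$.

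In the second case, the intervals $I\subset O$ with $|I|<\varepsilon$ and $\mu(I)>\lambda\varphi(|I|)$ form a fine cover of $S$. Vitali's lemma gives disjoint members $I_i$ such that $S\subset\bigcup_{i\le n}I_i\cup\bigcup_{i>n}5I_i$ for every $n$. Since $\sum\varphi(|I_i|)\le\mu(O)/\lambda$ and $\varphi(5r)\le C\varphi(r)$, it remains to let $n\to\infty$ and then $\varepsilon\to0$. $\square$

We next need a persistence bound that tolerates perturbations at both ends of the range of scales. For $T,y\ge1$, put

$$
w_T(s)=s^H\big(s^{-\beta}+(s/T)^\beta\big),\qquad E(T,y)=\{f:\ f\ge-y\,w_T\text{ on }[1,T]\},
$$

and let $p=2(1-H)/\beta$. Note that $w_T\ge1$ on $[1,T]$.

**Lemma 3.** *For all $T,y\ge1$, we have $\mathbb P(V\in E(T,y))\le Cy^pT^{H-1}$.*

**Proof of Lemma 3.** We start from an argument of Aurzada et al. (2018). Let $M_t=\max_{[0,t]}B$ and realize $V$ as $V_s=B_T-B_{T-s}$. Then

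$$
\mathbb P(V\ge1\text{ on }[1,T])\le\mathbb E(M_T-M_{T-1})=\big(T^H-(T-1)^H\big)\mathbb EM_1\le CT^{H-1}. \tag{2.4}
$$

Let $\Pi(T)=\mathbb P(V\in E(T,1))$ for $T\geq 1$, and $\Pi(T)=1$ for $0<T<1$. If $S=y^{1/\beta}$ and $T\ge S^2$, then $y\,w_T(Su)=S^Hw_{T/S^2}(u)$. Self-similarity therefore gives, for all $T,y\ge1$,

$$
\mathbb P(V\in E(T,y))\le\Pi(Ty^{-2/\beta}). \tag{2.5}
$$

Put $\omega(v)=e^{-\beta v}+(e^v/T)^\beta$ and $\xi=c_1\sum_{0\le j\le\log T}\omega(j)U_j$. Then $\operatorname{Var}\xi\le C$ uniformly in $T$, and

$$
w_T(e^v)=e^{Hv}\omega(v),\qquad h_\xi(e^v)=c_1e^{Hv}\sum_j\omega(j)\gamma(v-j).
$$

We have $|\log(\omega(j)/\omega(v))|\le\beta|v-j|$ and $\beta<\beta_0$. By (2.2), we can thus choose $c_1,c_2$, independent of $T$, such that $2w_T\le h_\xi\le c_2w_T$ on $[1,T]$. The lower bound comes from the term $j=\lfloor v\rfloor$.

By (2.1) and the Cauchy–Schwarz inequality,

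$$
\Pi(T)^2\le e^{\operatorname{Var}\xi}\;\mathbb P\big(V-h_\xi\in E(T,1)\big)\;\mathbb P\big(V+h_\xi\in E(T,1)\big).
$$

The first event implies $V\ge1$ on $[1,T]$, and the second implies $V\in E(T,1+c_2)$. Set $Q(T)=T^{1-H}\Pi(T)$ and $c_3=(1+c_2)^{2/\beta}>1$. From (2.4) and (2.5),

$$
Q(T)^2\le C\,Q(T/c_3)\qquad(T\ge1).
$$

Since $Q\le1$ on $(0,1)$, induction gives $Q\le\max(1,C)$ everywhere. Now apply (2.5) again. $\square$

Suppose that $\operatorname{Var}\xi\le1$ and $h_\xi(s)\le c\,s^{H-\beta}$ for $s\ge1$. For $x\ge0$, Markov's inequality, (2.1) and Lemma 3 give

$$
\begin{aligned}
\mathbb P(V\in E(T,y),\ \xi>x)&\le e^{-x^2/2}\,\mathbb P(V+xh_\xi\in E(T,y))\\
&\le C(y+cx)^p\,e^{-x^2/2}\,T^{H-1}.
\end{aligned}\tag{2.6}
$$

To control the path on $[0,1]$, put

$$
\Theta=\sup_{m\ge0}\ \max_{1\le i\le2^m}\frac{|V_{i2^{-m}}-V_{(i-1)2^{-m}}|}{(m+1)2^{-mH}},\qquad\varepsilon_m=\sum_{l>m}(l+1)2^{-lH}.
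$$

The variable $\Theta$ is almost surely finite. Dyadic approximation gives $|V_u-V_{2^{-m}\lfloor2^mu\rfloor}|\le\varepsilon_m\Theta$ on $[0,1]$, and $\max_{[0,1]}|V|\le c_0\Theta$ with $c_0=1+\varepsilon_0$. Define

$$
\mathcal E_T=\{V\in E(T,1+c_0\Theta)\},\qquad G_K=\min_{[1,K]}V-\min_{[0,1]}V .
$$

**Lemma 4.** *For all $T,x\ge1$, the following bounds hold.*

a. $\mathbb P(\mathcal E_T,\ \Theta>x)\le CT^{H-1}e^{-x^2/5}$.

b. *For each $\kappa'>\kappa$ there is $K\ge2$, independent of $T$ and $x$, such that* $\mathbb P(\mathcal E_T,\ G_K>x)\le CT^{H-1}e^{-x^2/(2\kappa'^2)}$.

**Proof of Lemma 4.** By (2.3), inequality (2.6) applies uniformly to the normalized dyadic increments, with either sign. Hence

$$
\mathbb P(V\in E(T,y),\ \Theta>x)\le CT^{H-1}\sum_{m\ge0}2^{m}\big(y+c(m+1)x\big)^pe^{-(m+1)^2x^2/2}\le Cy^pT^{H-1}e^{-x^2/4}.
$$

Part (a) follows by summing over the events $x+i<\Theta\le x+i+1$, $i\ge0$.

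For (b), take $\kappa<\kappa_1<\kappa'$. By Lemma 1, we can choose $K$ so that $\nu_K=\nu(\,\cdot\mid[1,K])$ satisfies $\operatorname{Var}\int V\,d\nu_K\le\kappa_1^2$. For $u\in[0,1]$ let

$$
\zeta_u=\int\big(V_{u+(1-u)s}-V_u\big)\,\nu_K(ds).
$$

Then $\operatorname{Var}\zeta_u\le(1-u)^{2H}\kappa_1^2$, and (2.3) shows that (2.6) applies to $\zeta_u/\kappa_1$. Since $u+(1-u)s\in[1,K]$, we have $\min_{[1,K]}V-V_u\le\zeta_u$. Therefore

$$
G_K\le\max_{0\le i\le2^m}\zeta_{i2^{-m}}+\varepsilon_m\Theta .
$$

Let $\Lambda=1+2/\kappa$ and fix $m$ with $(1-\Lambda\varepsilon_m)/\kappa_1>1/\kappa'$. The contribution of $\{\Theta>\Lambda x\}$ is bounded by (a). On the rest of the event, $V\in E(T,1+c_0\Lambda x)$ and one of the $\zeta_{i2^{-m}}$ exceeds $(1-\Lambda\varepsilon_m)x$. Apply (2.6), and absorb its polynomial factor using the strict inequality in the choice of $m$. $\square$

## 3. Hausdorff measure representation of the regulator

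Following Gubinelli (2004), we say that a continuous path $Y:[t_0,t_1]\to\mathbb R$, with $t_0\ge0$, is *controlled by $B$ with coefficient $a$* if $a$ is continuous and, for some $\beta>0$ and $C<\infty$,

$$
|Y_s-Y_t-a_t(B_s-B_t)|\le C|s-t|^{H+\beta},\qquad s,t\in[t_0,t_1]. \tag{3.1}
$$

No adaptedness is required. The record set of $Y$ is $R(Y)=\{t\in[t_0,t_1]:Y_t=\max_{[t_0,t]}Y\}$. Our main result is the following.

**Theorem 5.** *Let $H\in(0,1)$. Almost surely, for every interval $[t_0,t_1]\subset[0,\infty)$ and every path $Y$ controlled by $B$ on it with a nowhere vanishing coefficient $a$,*

$$
\max_{[t_0,t]}Y-Y_{t_0}=\kappa\int_{R(Y)\cap[t_0,t]}|a_s|\,\mathcal H^\varphi(ds),\qquad t_0\le t\le t_1 .
$$

We first study sets that depend on $B$ alone and capture the records of all such paths. Fix $\beta\in(0,\beta_0)$ and $\rho\in(0,1)$, and put

$$
A=\big\{t\in[0,1/\rho]:\ B_t-B_{t-s}\ge-s^H(s/\rho)^\beta\text{ for all }0\le s\le\rho\big\}.
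$$

To a *cell* $J=[v-\delta,v]$ with $\delta\le\rho$ we attach

$$
V_s=\delta^{-H}(B_v-B_{v-\delta s}),\qquad T=\rho/\delta .
$$

The process $V$ is an fBm. If $t=v-\delta s_0\in J\cap A$, then $V_s\ge V_{s_0}-s^H(s/T)^\beta$ on $[1,T]$. Thus

$$
J\cap A\ne\emptyset\quad\text{implies}\quad\mathcal E_T. \tag{3.2}
$$

With $J^-=[v-K\delta,v-\delta]$, we also have

$$
G(J):=\max_JB-\max_{J^-}B=\delta^HG_K .
$$

The first proposition gives the upper bound on the density. For $\eta\in(0,1)$, let $\mathcal J_\eta$ consist of the cells of length $\delta_n=\rho(1+\eta)^{-n}$ with right endpoint in $\eta\delta_n\mathbb Z$, for all sufficiently large $n$.

**Proposition 6.** *Let $\kappa''>\kappa$. Call $J\in\mathcal J_\eta$ heavy if it meets $A$ and $G(J)>\kappa''\varphi(|J|)$. For a suitable $K$, almost surely $\sum_{J\ \mathrm{heavy}}G(J)<\infty$.*

**Proof of Proposition 6.** Choose $\kappa'\in(\kappa,\kappa'')$ and take $K$ from Lemma 4(b). Put $x_n=\kappa''\sqrt{2\log\log(1/\delta_n)}$. At most $C/\delta_n$ cells of length $\delta_n$ meet $[0,1/\rho]$. By (3.2) and integration of the tail bound, their expected contribution is at most

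$$
C\delta_n^{-1}\cdot\delta_n^H\cdot\delta_n^{1-H}x_ne^{-x_n^2/(2\kappa'^2)}\le C\sqrt{\log n}\;n^{-(\kappa''/\kappa')^2}.
$$

This is summable. $\square$

The second proposition shows that, looking backwards from a typical point of $A$, the path never returns very close to its current level. Put $q=p+4$ and $\psi(s)=s^H(\log(1/s))^{-q}$.

**Proposition 7.** *Almost surely, for $\mathcal H^\varphi$-almost every $t\in A$, we have $B_t-B_{t-s}\ge\psi(s)$ for all sufficiently small $s>0$.*

**Proof of Proposition 7.** Let $A_n$ be the set of $t\in A$ for which the inequality fails at some $s\in[\rho e^{-n},\rho e^{1-n}]$. Cover $[0,1/\rho]$ by $O(1/\delta)$ cells of length $\delta=\rho e^{-2n}$, so that $T=e^{2n}$. Put $y=1+c_0n$ and $E=E(T,y)$.

Suppose that a cell meets $A_n$ and that $\Theta\le n$. Then $V\in E$, and there is $s'\in[e^n,e^{n+2}]$ with

$$
V_{s'}\le c_0n+Ce^{Hn}n^{-q}\le C'e^{Hn}n^{-q}.
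$$

Let $g=h_{U_n}\ge0$ and $\varepsilon=n^{1-q}$. By (2.2), $g(s')\ge ce^{Hn}$, whereas $y\,w_T(s')\le Cne^{(H-\beta)n}$. For large $n$ it follows that $V-\varepsilon g\notin E$.

Since $g\ge0$, the event $\{V-\varepsilon g\in E\}$ is contained in $\{V\in E\}$. By (2.1), the inequality $1-e^{-z}\le z$ and Lemma 3,

$$
\begin{aligned}
\mathbb P(V\in E,\ V-\varepsilon g\notin E)&=\mathbb E\big[1_E(V)\big(1-e^{-\varepsilon U_n-\varepsilon^2/2}\big)\big]\\
&\le2\varepsilon n\,\mathbb P(V\in E)+\mathbb E[U_n;\,U_n>n]\ \le\ Cn^{-2}T^{H-1}.
\end{aligned}
$$

Lemma 4(a) gives a smaller bound for the case $\Theta>n$. Thus $A_n$ has a cover by cells whose expected total $\varphi$-weight is at most $Cn^{-2}\sqrt{\log n}$. This is summable, so $\mathcal H^\varphi(\limsup_nA_n)=0$ almost surely. $\square$

The third proposition gives the lower bound on the density. Put $b=1+q/H$.

**Proposition 8.** *Almost surely, for $\mathcal H^\varphi$-almost every $t\in A$,*

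$$
\limsup_{r\downarrow0}\ \frac{\min\{B_t-B_{t-s}:\ r\le s\le r(\log(1/r))^b\}}{\varphi(r)}\ \ge\ \kappa .
$$

**Proof of Proposition 8.** Fix $0<\kappa_0<\kappa_1<\kappa$ and a small $r_0>0$. Let $A'$ be the set of $t\in A$ for which the ratio is at most $\kappa_0$ for all $r\le r_0$. It suffices to prove that $\mathcal H^\varphi(A')=0$ almost surely.

*Step 1: reduction to an event for one cell.* For a large integer $N$, use cells of length $\delta=\rho e^{-N}$, so that $T=e^N$. Set

$$
y=1+c_0\log N,\qquad x=\kappa_1\sqrt{2\log N},\qquad\mathcal K=\mathbb Z\cap[N/4,N/2].
$$

For $k\in\mathcal K$, let $I_k=[e^k,N^{b+1}e^k]\subset[1,T]$ and $\Xi_k(f)=e^{-Hk}\min_{I_k}f$. Define

$$
F=\{f\in E(T,y):\ \Xi_k(f)\le x\text{ for all }k\in\mathcal K\}.
$$

Suppose that a cell contains $t=v-\delta s_0\in A'$ and that $\Theta\le\log N$. For $k\in\mathcal K$, the radius $r=\delta e^k$ satisfies $r\le r_0$ and $\log(1/r)\le N$. Hence some $s\in[e^k,N^be^k]$ satisfies

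$$
V_{s_0+s}\le c_0\log N+\kappa_0e^{Hk}\sqrt{2\log N}\le xe^{Hk}.
$$

Since $s_0+s\in I_k$, this and (3.2) show that $V\in F$.

*Step 2: shifted copies of $F$.* With $\nu$ and $\zeta$ as in Lemma 1, put

$$
\xi_k=\kappa^{-1}e^{-Hk}\int V_{e^ku}\,\nu(du),\qquad h_k(s)=h_{\xi_k}(s)=\kappa^{-1}e^{Hk}h_\zeta(e^{-k}s).
$$

Then $\operatorname{Var}\xi_k=1$, $h_k\ge0$, and $h_k\ge\kappa e^{Hk}$ on $I_k$. The upper bound in Lemma 1 gives

$$
e^{-Hj}\max_{I_j}h_k\le CN^{b+1}e^{-\beta_0|j-k|}. \tag{3.3}
$$

Let $\lambda=(x+3)/\kappa$ and $F_k=F+\lambda h_k$. Since $h_k\ge0$, we have $F_k\subset E(T,y)$.

For large $N$ and all $k\in\mathcal K$, we have $y\,w_T\le e^{Hk}$ on $I_k$, so $\Xi_k\ge-1$ on $F$. Using (3.3), every $f\in F_k$ therefore satisfies

$$
\Xi_k(f)\ge x+2,\qquad \Xi_j(f)\le x+1\quad\text{for }j\in\mathcal K\text{ with }|j-k|>(\log N)^2 .
$$

Consequently $F_j$ and $F_k$ are disjoint when $|j-k|>(\log N)^2$. No path belongs to more than $1+(\log N)^2$ of these sets.

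*Step 3: counting.* Let $\bar\xi$ be the average of the $\xi_k$ over $\mathcal K$. Since $\xi_k=\kappa^{-1}\int u^HU_{k+\log u}\,\nu(du)$, Minkowski's inequality and (2.2) give $\operatorname{Var}\bar\xi\le C/N$. There is thus a constant $C_1$ with $\mathbb P(\bar\xi>C_1)\le e^{-N}$. By Step 2, (2.1) and convexity of the exponential,

$$
\begin{aligned}
\big(1+(\log N)^2\big)\,\mathbb P(V\in E(T,y))&\ge\sum_{k\in\mathcal K}\mathbb P(V\in F_k)=e^{-\lambda^2/2}\,\mathbb E\Big[1_F(V)\sum_{k\in\mathcal K}e^{-\lambda\xi_k}\Big]\\
&\ge|\mathcal K|\,e^{-\lambda^2/2-C_1\lambda}\big(\mathbb P(V\in F)-e^{-N}\big).
\end{aligned}
$$

Here $|\mathcal K|\ge N/5$ and $e^{\lambda^2/2+C_1\lambda}=N^{(\kappa_1/\kappa)^2+o(1)}$. As $\kappa_1<\kappa$, Lemma 3 yields $\mathbb P(V\in F)\le CN^{-c}T^{H-1}$ for some $c>0$.

By Step 1 and Lemma 4(a), the set $A'$ has a cover by cells of length $\delta$ whose expected total $\varphi$-weight is at most

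$$
C\sqrt{\log N}\,\big(N^{-c}+e^{-(\log N)^2/5}\big).
$$

This tends to $0$, and Fatou's lemma completes the proof. $\square$

**Proof of Theorem 5.** Work on the event on which Propositions 6–8 hold for both $B$ and $-B$, and for all rational $\beta,\rho,\eta,\kappa''$. The rest of the argument is deterministic.

By symmetry we may assume that $a>0$. We may also decrease $\beta$ in (3.1) to a rational number in $(0,\beta_0)$. Let $\mu$ be the Stieltjes measure of $t\mapsto\max_{[t_0,t]}Y$. It has no atoms and is carried by $R=R(Y)$.

Take a rational $\rho$ so small that $t_1\le1/\rho$ and $\rho^{-\beta}\ge C/\min a$, with $C$ from (3.1). If $t\in R_\rho:=R\cap(t_0+\rho,t_1-\rho)$ and $s\le\rho$, then

$$
0\le Y_t-Y_{t-s}\le a_t(B_t-B_{t-s})+Cs^{H+\beta}.
$$

Thus $R_\rho\subset A$.

*Upper density.* If a sufficiently short cell $J$ contains $t\in R_\rho$, then (3.1) gives

$$
\mu(J)\le\Big(\max_JY-\max_{J^-}Y\Big)^+\le a_tG(J)^++2C(K|J|)^{H+\beta}. \tag{3.4}
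$$

In particular, $\mu(J)\le C'G(J)$ for all short heavy cells meeting $R_\rho$. By Proposition 6 and the Borel–Cantelli lemma for $\mu$, almost every $t\in R_\rho$ lies in only finitely many heavy cells.

Every short interval $I$ is contained in a cell of $\mathcal J_\eta$ of length at most $\frac{1+\eta}{1-\eta}|I|$. At such a point $t$, (3.4) therefore gives $D_\mu(t)\le a_t\kappa''\big(\frac{1+\eta}{1-\eta}\big)^H$. Letting $\eta\downarrow0$ and $\kappa''\downarrow\kappa$, we obtain

$$
D_\mu(t)\le\kappa a_t\quad\text{for }\mu\text{-almost every }t\in R_\rho. \tag{3.5}
$$

*Lower density.* Let $t\in R_\rho$ satisfy the conclusions of Propositions 7 and 8, and let $\varepsilon\in(0,1)$. Since $s^{H+\beta}=o(\psi(s))$, there is $s_1>0$ such that

$$
Y_t-Y_{t-s}\ge(1-\varepsilon)a_t(B_t-B_{t-s})\ge(1-\varepsilon)a_t\psi(s)>0,\qquad0<s\le s_1. \tag{3.6}
$$

If $Y$ takes the value $Y_t$ at an earlier time, its running maximum is constant just before $t$. By (3.6), $t$ is then isolated from the left in $R$. There are only countably many such points, and we discard them.

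For the remaining points,

$$
\mu([t-r,t])=\min_{r\le s\le t-t_0}(Y_t-Y_{t-s}),
$$

and the minimum over $s\ge s_1$ is a positive number independent of $r$. For small $r$ and $r(\log(1/r))^b\le s\le s_1$, we have

$$
\psi(s)\ge r^H(\log(1/r))^{bH-q}\ge\kappa\varphi(r).
$$

Proposition 8 covers the remaining range of $s$. Together with (3.6), and after letting $\varepsilon\downarrow0$, this gives

$$
\limsup_{r\downarrow0}\frac{\mu([t-r,t])}{\varphi(r)}\ge\kappa a_t\quad\text{for }\mathcal H^\varphi\text{-almost every }t\in R_\rho. \tag{3.7}
$$

*Conclusion.* By Lemma 2, (3.5) and (3.7), every open interval $O\subset(t_0+\rho,t_1-\rho)$ satisfies

$$
\kappa\inf_Oa\cdot\mathcal H^\varphi(R\cap O)\le\mu(O)\le\kappa\sup_Oa\cdot\mathcal H^\varphi(R\cap O).
$$

Neither measure has atoms and $a$ is continuous. Subdividing and letting $\rho\downarrow0$ gives $\mu(ds)=\kappa a_s1_R(s)\mathcal H^\varphi(ds)$. $\square$

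**Remark 9.** The choice $Y=B$ gives the first identity in (1.2). For the second, put $Y=L-X=-x+\theta\int_0^\cdot X_u\,du-\sigma B$, which is controlled with coefficient $-\sigma$. From the first zero of $X$ onwards, the running maximum of $Y$ is $L$ and its record set is $Z$. The same argument applies, with the same null set, to every locally bounded drift.

We now pass to several dimensions. Let $W$ be a $d$-dimensional two-sided $\{\mathcal F_t\}$-Brownian motion, and let $B$ have the representation of Mandelbrot and Van Ness (1968),

$$
B_t=\int_{\mathbb R}k(t,u)\,dW_u,\qquad k(t,u)=c_H\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big).
$$

The next lemma replaces a moving projection of $B$ by a scalar fBm. Its proof freezes an adapted coefficient, as is done for multifractional moving averages (see Loboda et al., 2021).

**Lemma 10.** *Let $t_0\ge0$ and $\alpha\in(0,1)$. Let $\mathbf e$ be an adapted process of unit vectors in $\mathbb R^d$ that equals a fixed vector before $t_0$ and is $\alpha$-Hölder on $[t_0,\infty)$ with a deterministic constant. Then $\tilde B_t=\int k(t,u)\,\mathbf e_u\cdot dW_u$ is a scalar fBm. Moreover, there is $\beta>0$ such that almost surely, uniformly on each compact subinterval of $(t_0,\infty)$,*

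$$
\mathcal R(t,s):=\tilde B_s-\tilde B_t-\mathbf e_t\cdot(B_s-B_t)=O(|s-t|^{H+\beta}).
$$

**Proof of Lemma 10.** By Lévy's characterization, $\int\mathbf e\cdot dW$ is a Brownian motion, which proves the first claim. Let $r=s-t>0$ be small, $t'=t-\sqrt r\ge t_0$, and $\Delta(u)=k(s,u)-k(t,u)$. Then

$$
\begin{aligned}
\mathcal R(t,s)={}&\int_{t'}^s\Delta(u)(\mathbf e_u-\mathbf e_{t'})\cdot dW_u+(\mathbf e_{t'}-\mathbf e_t)\cdot(B_s-B_t)\\
&+\int_{-\infty}^{t'}\Delta(u)\,\mathbf e_u\cdot dW_u-\mathbf e_{t'}\cdot\int_{-\infty}^{t'}\Delta(u)\,dW_u .
\end{aligned}
$$

We have $\int\Delta^2=r^{2H}$. The bound $|\Delta(u)|\le Cr(t-u)^{H-3/2}$ for $u<t$ gives $\int_{-\infty}^{t'}\Delta^2\le Cr^{1+H}$. The Burkholder–Davis–Gundy inequality then yields $\|\mathcal R(t,s)\|_{L^m}\le C_mr^{H+2\beta}$ for every $m\geq2$, where $\beta=\min(\alpha,1-H)/4$.

Fix a compact interval and $\varepsilon>0$. Taking $m$ large and using the Borel–Cantelli lemma, we get almost surely

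$$
|\mathcal R(t,s)|\le C(\omega)\,2^{\varepsilon n}|s-t|^{H+2\beta}
$$

for all $n$ and all points $t<s$ of $2^{-n}\mathbb Z$ in that interval. The function $\mathcal R$ is jointly Hölder of some deterministic order $\alpha'\in(0,1)$. For general $t<s$, move both points to a grid of mesh comparable to $(s-t)^{1/\alpha'}$, at a cost of $O(s-t)$. The choice $\varepsilon=\alpha'\beta$ proves the bound for $t<s$. The case $s<t$ follows because $\mathcal R(t,s)+\mathcal R(s,t)=(\mathbf e_s-\mathbf e_t)\cdot(B_s-B_t)$. $\square$

Let $\Psi\in C^2(\mathbb R^{d'})$ define the domain $\{\Psi>0\}$. Let $\mathsf v:\mathbb R^{d'}\to\mathbb R^{d'}$ and $\sigma:\mathbb R^{d'}\to\mathbb R^{d'\times d}$ be locally Lipschitz, with

$$
\mathsf v\cdot\nabla\Psi=1\quad\text{and}\quad\sigma^\top\nabla\Psi\ne0\qquad\text{on }\{\Psi=0\}.
$$

The following theorem identifies the boundary local time for reflection in the direction $\mathsf v$.

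**Theorem 11.** *Let $H\in(0,1)$. Let $X$ be a continuous adapted process with $\Psi(X)\ge0$, and put $Z=\{t\ge0:\Psi(X_t)=0\}$. Let $L$ be continuous and nondecreasing, with $L_0=0$ and $dL$ carried by $Z$. Assume that $\Gamma=X-\int_0^\cdot\mathsf v(X_u)\,dL_u$ almost surely satisfies, on each bounded interval and for some $\beta>0$,*

$$
\Gamma_s-\Gamma_t=\sigma(X_t)(B_s-B_t)+O(|s-t|^{H+\beta}). \tag{3.8}
$$

*Then almost surely, for all $t\ge0$,*

$$
L_t=\kappa\int_{Z\cap[0,t]}\big|\sigma(X_s)^\top\nabla\Psi(X_s)\big|\,\mathcal H^\varphi(ds).
$$

**Proof of Theorem 11.** Fix $\alpha\in(H/2,H)$. By (3.8), $\Gamma$ is locally $\alpha$-Hölder. We first show the same for $L$. If $t<s$ are points of $Z$, the mean value theorem gives a point $z$ between $X_t$ and $X_s$ such that

$$
0=\nabla\Psi(z)\cdot(\Gamma_s-\Gamma_t)+\int_t^s\nabla\Psi(z)\cdot\mathsf v(X_u)\,dL_u .
$$

On a bounded time interval, uniform continuity shows that the integrand is at least $1/2$ on $Z$ when $s-t$ is small. Thus $L_s-L_t\le C|\Gamma_s-\Gamma_t|$. For an arbitrary short interval, apply this to its first and last points in $Z$, if there are any. It follows that $L$, $X$ and $a_t=\sigma(X_t)^\top\nabla\Psi(X_t)$ are locally $\alpha$-Hölder.

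Put $Y=L-\Psi(X)$. Taylor's formula, (3.8) and the identity $\mathsf v\cdot\nabla\Psi=1$ on the boundary give

$$
Y_s-Y_t=-a_t\cdot(B_s-B_t)+O\big(|s-t|^{H+\beta}+|s-t|^{2\alpha}\big). \tag{3.9}
$$

For rational $t_0\ge0$ and an integer $n\ge1$, let $\tau$ be the infimum of the times $u\ge t_0$ at which either $|a_u|<1/n$ or the $\alpha$-Hölder seminorm of $a$ on $[t_0,u]$ exceeds $n$. Put $\mathbf e_u=a_{u\wedge\tau}/|a_{u\wedge\tau}|$ for $u\ge t_0$, using a fixed unit vector if $a_{t_0}=0$ or $u<t_0$. By Lemma 10 and (3.9), on compact subintervals of $(t_0,\tau)$ the path $Y$ is controlled by the scalar fBm $\tilde B$, with coefficient $-|a|$.

If $t_1<t_2$ belong to $Z\cap(t_0,\tau)$, then on $[t_1,t_2]$ the running maximum of $Y$ is $L$, and its record set is $Z\cap[t_1,t_2]$. Theorem 5 applies to these random intervals, because its null set depends only on $\tilde B$. It gives $dL=\kappa|a|1_Z\,d\mathcal H^\varphi$ on $[t_1,t_2]$. Both measures are carried by $Z$ and have no atoms, so they agree on $(t_0,\tau)$. Since $a\ne0$ on $Z$, these countably many intervals cover $Z\setminus\{0\}$. $\square$

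**Remark 12.** Condition (3.8) holds for every $H$ when the noise is additive and the drift is locally bounded. For $H>1/2$, the Young–Loève estimate gives it for multiplicative noise as well, provided that $X$ is locally Hölder of some order greater than $1-H$. The theorem concerns a given solution and makes no assertion about existence or uniqueness.

For the OU process with two barriers $0$ and $\ell$, take $\Psi(x)=x(\ell-x)/\ell$ and $\mathsf v=\Psi'$. Each regulator is then $\sigma\kappa$ times the $\mathcal H^\varphi$-measure of the contact times with its barrier.

## 4. Asymptotic behavior of the estimators

We return to (1.1), with $H$ known. Put

$$
\ell_T=\kappa\,\mathcal H^\varphi(Z\cap[0,T]),\qquad m_H=\mathbb E\sup_{s\ge0}\int_0^se^{-u}\,dB_u\in(0,\infty),
$$

and define

$$
\check\theta_T=\Big(\frac{\ell_T}{m_HT}\Big)^{1/(1-H)},\qquad\hat\theta_T=\frac{\sigma\ell_T-X_T+x}{\int_0^TX_t\,dt}.
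$$

The first estimator uses only the zero set and does not require $\sigma$. The second uses the path of $X$ and the value of $\sigma$. Neither requires a separate observation of $L$.

**Theorem 13.** *Let $H\in(0,1)$, $\theta,\sigma>0$ and $x\ge0$.*

a. *Both $\check\theta_T$ and $\hat\theta_T$ converge almost surely to $\theta$ as $T\to\infty$.*

b. *For every $T>0$, the variable $\sigma^{-1}T^{-H}(\hat\theta_T-\theta)\int_0^TX_t\,dt$ is standard normal. As $T\to\infty$, $T^{1-H}(\hat\theta_T-\theta)$ converges in distribution to $\mathcal N(0,\theta^{2H}/m_H^2)$.*

**Proof of Theorem 13.** Put $I(s,t)=\int_s^te^{-\theta(t-u)}dB_u$, defined by integration by parts. Skorokhod's formula for $e^{\theta t}X_t$ gives

$$
X_t=\max\Big\{xe^{-\theta t}+\sigma I(0,t),\ \sigma\max_{0\le s\le t}I(s,t)\Big\}.
$$

The process $X_t^*=\sigma\sup_{s\le t}I(s,t)$ satisfies the same formula with $X_0^*$ in place of $x$. Hence $|X_t-X_t^*|\le e^{-\theta t}|x-X_0^*|$.

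The process $X^*$ is stationary and ergodic, since it is a shift-covariant functional of the increments of $B$. Integration by parts gives $X_t^*\le C\sup_{u\le t}|B_t-B_u|/(1+t-u)$, so $\sup_{[0,1]}X^*$ is integrable. Time reversal and scaling give $\mathbb EX_0^*=\sigma\theta^{-H}m_H$. Therefore, almost surely,

$$
\frac1T\int_0^TX_t\,dt\to\sigma\theta^{-H}m_H,\qquad\frac{X_T}T\to0,\qquad\frac{B_T}T\to0 .
$$

By (1.1) and (1.2),

$$
\sigma\ell_T=L_T=X_T-x+\theta\int_0^TX_t\,dt-\sigma B_T .
$$

This gives $\ell_T/T\to\theta^{1-H}m_H$ and $\hat\theta_T-\theta=-\sigma B_T/\int_0^TX_t\,dt$. The denominator is positive because $Z$ has zero Lebesgue measure. All the assertions follow, the last by Slutsky's theorem. $\square$

## 5. Conclusion

For every Hurst index, the regulator of the reflected fractional OU process is an explicit multiple of a Hausdorff measure of its zero set. This extends the Taylor–Wendel theorem, together with its constant, to the record times of fractional Brownian motion. Under the assumptions of Theorem 11, the same gauge and constant describe the boundary local time in any dimension.

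The formulas require the zero set in continuous time. We have not obtained rates for approximating them from sampled data, and we do not claim that the estimators of Section 4 are efficient. These questions, and the treatment of domains with corners, are left for further work.
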